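\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PFS}{\mathrm{PFS}}
\newcommand{\FS}{\mathrm{FS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Exact False Selection Asymptotics for OCBA-type Algorithms under Light and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the probability of false selection (PFS) of the Optimal Computing Budget Allocation (OCBA) algorithm and its variants OCBA-D and OCBA-R as the budget $T$ grows, for $K$ designs and a constant initial sample size $N_0$. For normal samples, Wu and Zhou proved a lower bound of order $T^{-(K-1)(N_0-1)}$ for the first two algorithms and sub-exponential decay for the third. We replace these bounds by an asymptotic equality with explicit constants, and we replace normality by the condition that the densities are bounded by a multiple of $(1+|x|)^{-a-1}$ for some $a>2$. The PFS is asymptotically the sum of two terms. One comes from an underestimated variance and has order $T^{-(N_0-1)/2}$ if $K\ge3$ and $T^{-(N_0-1)}$ if $K=2$. The other comes from a single outlier and is $O(T^{1-a})$. Under light tails, the error probabilities of the three algorithms have limiting ratios that do not depend on the distributions. Under Pareto-type tails, a large enough constant $N_0$ makes each algorithm strictly better than the static allocation that it tries to learn.
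\end{abstract}

\section{Introduction}
When competing system designs can only be evaluated by simulation, one has to decide how many runs each of them receives. Ranking and Selection (R\&S) studies this decision for finitely many designs. Fixed confidence procedures, such as that of \cite{kim}, sample until a prescribed accuracy is reached. Fixed budget procedures have $T$ runs to spend and are judged by their probability of false selection (PFS). We work in the second setting, from a frequentist point of view.

A standard fixed budget method is the Optimal Computing Budget Allocation (OCBA) algorithm of \cite{chen}. It repeatedly substitutes sample means and variances into a formula for the allocation fractions. Glynn and Juneja \cite{glynn} showed that static allocations have an exponentially small PFS under light tails, and that for normal samples the OCBA formula approximately maximizes the exponent. Wu and Zhou \cite{wu}, extending their two-design study \cite{wuwsc}, discovered that the sequential algorithm does not inherit this property. Their Theorem 3.1 concerns $K$ normal designs with distinct means and a constant initial sample size $N_0$. It states that
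\begin{equation}\label{eq:wz}
\PFS(T)\ge CT^{-(K-1)(N_0-1)}
\end{equation}
for OCBA and a deterministic variant OCBA-D, and that $T^{-1}\log\PFS(T)\to0$ for a randomized variant OCBA-R.

Later work has clarified the scope of this phenomenon. Li and Gao \cite{ligao} analyzed two OCBA algorithms with known variances, and remarked that estimated variances may lead to a polynomial rate. Li and Wan \cite{liwan} proved that, for normal samples with unknown variances, every consistent procedure that tracks the rate-optimal allocation has a zero exponent. They also classified the one-parameter natural exponential families in this respect. Their results apply to far more procedures than ours, but a zero exponent does not identify the order of the PFS. For heavy-tailed samples, polynomial rates were obtained by Broadie, Han and Zeevi \cite{broadie}, and sharp asymptotics for static allocations by Blanchet, Liu and Zwart \cite{blanchet}. We are not aware of published sharp asymptotics for the sequential OCBA algorithms in either tail regime.

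The aim of this paper is to supply them. Our contributions are the following.
\begin{enumerate}
\item For all three algorithms, all $K\ge2$ and all $N_0\ge2$, we prove a two-term asymptotic formula for the PFS with explicit constants. It requires only distinct means and a polynomial upper bound on the densities.
\item For light tails, the formula shows that the exponent in \eqref{eq:wz} is sharp when $K=2$, and that the true exponent is $(N_0-1)/2$ for every $K\ge3$. The constants rank the algorithms: OCBA-R is asymptotically the best and OCBA the worst.
\item For Pareto-type tails of index $a$, the dominant cause of error changes at $N_0=2a-1$ if $K\ge3$, and at $N_0=a$ if $K=2$. Above this threshold the comparison in \cite{wu} is reversed, and the sequential algorithms beat their static counterpart.
\end{enumerate}

Several ingredients are borrowed. The idea that a small initial sample variance can ``freeze'' a design is due to \cite{wu}. Our estimate for a small sample variance uses the geometric argument behind tail approximations for Student's statistic \cite{hotelling,zholud}. The role of a single outlier in heavy-tailed sums is classical \cite{nagaev}. Our task is to follow the algorithms through these two rare events and to prove that every other way of failing is negligible.

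Section \ref{sec2} formulates the problem. Section \ref{sec3} states and proves the main theorem, Section \ref{sec4} uses it to compare algorithms, and Section \ref{sec5} concludes. The technical lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec2}
There are $K$ designs, and $X_{i1},X_{i2},\ldots$ are the samples of design $i$, with mean $\mu_i$ and variance $\sigma_i^2$. The sample mean and the unbiased sample variance of the first $k$ of them are $\bar X_{i,k}$ and $S_{i,k}^2$, and $\xi_{ir}:=X_{ir}-\mu_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass}\quad
\begin{enumerate}
\item[(i)] $K\ge2$ and $\mu_1>\mu_2>\cdots>\mu_K$.
\item[(ii)] All samples are independent, and those of design $i$ have a common density $f_i$. There are $M<\infty$ and $a>2$ such that $f_i(x)\le M(1+|x|)^{-a-1}$ for all $i$ and $x$.
\end{enumerate}
\end{assumption}

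Part (i) is the assumption of \cite{wu}, after relabeling. Part (ii) implies $0<\sigma_i<\infty$ and $\Prob(|\xi_{i1}|>x)=O(x^{-a})$. Normal, uniform, exponential and lognormal samples satisfy it for every $a$. Pareto and Student samples with tail index $a>2$ satisfy it with that $a$.

When an algorithm stops, it selects the design with the largest sample mean. We write $\FS$ for the event that this design is not design 1, and $\PFS(T):=\Prob(\FS)$. The distributions and the algorithm parameters stay fixed as $T\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $T$ and may change from line to line.

\section{Exact Asymptotics of OCBA-type Algorithms}\label{sec3}

\subsection{The Three Algorithms}
Write $n:=N_0\ge2$ and let $T>Kn$. Each algorithm starts with $n$ samples from every design. Given the current counts $N_i$, let $\bar X_i:=\bar X_{i,N_i}$ and $S_i:=S_{i,N_i}$, and call $\hat b:=\arg\max_i\bar X_i$ the \emph{leader}. The estimated fractions are
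\begin{equation}\label{eq:frac}
\hat\alpha_i:=\frac{\hat\beta_i}{\sum_l\hat\beta_l},\qquad
\hat\beta_i:=\frac{S_i^2}{(\bar X_{\hat b}-\bar X_i)^2}\quad(i\ne\hat b),\qquad
\hat\beta_{\hat b}:=S_{\hat b}\Big(\sum_{i\ne\hat b}\frac{\hat\beta_i^2}{S_i^2}\Big)^{1/2}.
\end{equation}
They are almost surely well defined, and they satisfy
\begin{equation}\label{eq:balance}
(\hat\alpha_{\hat b}/S_{\hat b})^2=\sum_{i\ne\hat b}(\hat\alpha_i/S_i)^2.
\end{equation}
Let $\alpha_i$ and $\beta_i$ be the values of \eqref{eq:frac} at the true means and variances.

We put the algorithms of \cite{wu} on a common clock $t\ge0$, with right-continuous counts $N_i(t)$ and fractions $\hat\alpha_i(t)$.
\begin{description}
\item[OCBA.] Fix an integer $\Delta\ge1$. At the update times $t=Kn+\Delta,Kn+2\Delta,\ldots$, set $N_i(t)=\max\{N_i(t-),\lfloor t\hat\alpha_i(t-)\rfloor\}$ for every $i$.
\item[OCBA-D.] At the times $t=Kn,Kn+1,\ldots$, take one sample from a design maximizing $\hat\alpha_i(t-)/N_i(t-)$.
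\item[OCBA-R.] Take one sample at a time, choosing design $i$ with probability $\hat\alpha_i$. Letting the steps occur at the points of a unit-rate Poisson process does not affect the output. By the usual time change \cite{kurtz}, we may then write
\[
N_i(t)=n+\Pi_i\Big(\int_0^t\hat\alpha_i(u)\,du\Big),
\]
where the $\Pi_i$ are independent unit-rate Poisson processes, independent of the samples. The successive interarrival times of $\Pi_i$ are denoted by $E_{i,n},E_{i,n+1},\ldots$.
\end{description}

These processes are defined for all $t\ge0$, and the output is the leader at a stopping time $\tau_T$. For OCBA-D and OCBA-R, $\tau_T$ is the first time at which $\sum_iN_i\ge T$. For OCBA it is the minimum of that time and $T$. As in \cite[Algorithm 1]{wu}, the last batch of OCBA is completed even if it exceeds the budget.

Three facts follow from the definitions.
\begin{enumerate}
\item[(F1)] No count exceeds $T$ up to time $\tau_T$.
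\item[(F2)] Under OCBA and OCBA-D, design $i$ is sampled at time $t$ only if $t\hat\alpha_i(t-)\ge N_i(t-)$. For OCBA-D this holds because $\sum_lN_l(t-)=t$, so the largest ratio is at least $1/t$.
\item[(F3)] Under OCBA, $N_i(t)\le\max\{n,t\}$, so $T/K\le\tau_T\le T$. Under OCBA-D, $\tau_T=T-1$. Under OCBA-R, $\tau_T$ is a sum of $T-Kn$ independent unit exponentials. Moreover, on Poisson paths with $\Pi_i(u)/u\to1$ for all $i$, we have $\sum_iN_i(t)=t+o(t)$ and hence $\tau_T/T\to1$, uniformly in the sample values.
\end{enumerate}

\subsection{Convergence Analysis}
Set
\[
q:=\begin{cases}1,&K=2,\\2,&K\ge3,\end{cases}\qquad
\gamma:=\frac{n-1}{q},\qquad \theta:=\min\{\gamma,a-1\},\qquad
\omega_k:=\frac{\sqrt k\,(\pi(k-1))^{(k-1)/2}}{\Gamma((k+1)/2)}.
\]
For $K\ge3$, let $B_j$ be the value of $\sum_i\beta_i$ in the problem from which design $j$ has been deleted. In particular,
\[
B_1=\sum_{i\ge3}\frac{\sigma_i^2}{(\mu_2-\mu_i)^2}+\sigma_2\Big(\sum_{i\ge3}\frac{\sigma_i^2}{(\mu_2-\mu_i)^4}\Big)^{1/2}.
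\]
Define
\begin{equation}\label{eq:Lambda}
\Lambda:=\begin{cases}
\displaystyle\omega_n\Big[\sigma_2^{n-1}\int_{-\infty}^{\mu_2}f_1(x)^n\,dx+\sigma_1^{n-1}\int_{\mu_1}^\infty f_2(x)^n\,dx\Big],&K=2,\\[3mm]
\displaystyle\omega_nB_1^{(n-1)/2}\int_{-\infty}^{\mu_2}(\mu_2-x)^{n-1}f_1(x)^n\,dx,&K\ge3.
\end{cases}
\end{equation}
This constant is finite, and it is positive whenever $\Prob(X_{11}<\mu_2)>0$. Let $D_1:=-\xi_{11}$ and $\delta_1:=\mu_1-\mu_2$. For $i\ge2$, let $D_i:=\xi_{i1}$ and $\delta_i:=\mu_1-\mu_i$. The algorithm enters only through a threshold $\zeta$ and functions $g_i$ on $[0,1]$:
\begin{center}
\begin{tabular}{l|ccc}
 & $\zeta$ & $\kappa:=\E\zeta^\gamma$ & $g_i(u)$\\\hline
OCBA & $n+1$ & $(n+1)^\gamma$ & $\max\{u,\,1-(1-\alpha_i)u\}$\\
OCBA-D & $n$ & $n^\gamma$ & $1-(1-\alpha_i)u$\\
OCBA-R & unit exponential & $\Gamma(1+\gamma)$ & $1-(1-\alpha_i)u$
\end{tabular}
\end{center}

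\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and let $N_0\ge2$ be a constant. Then, for each of OCBA, OCBA-D and OCBA-R, as $T\to\infty$,
\begin{equation}\label{eq:main}
\PFS(T)=\kappa\Lambda\,T^{-\gamma}+J(T)+o\big(T^{-\gamma}+T^{1-a}\big),
\end{equation}
where
\[
J(T):=T\sum_{i=1}^K\alpha_i\int_0^1\Prob\big(D_i>\delta_i\,g_i(u)\,T\big)\,du=O(T^{1-a}).
\]
\end{theorem}

Each term in \eqref{eq:main} corresponds to one scenario.
\begin{enumerate}
\item The first $n$ samples of one design nearly coincide, and their mean is misleading. That design is never sampled again. If $K\ge3$, a trailing design has a fraction of order $S_i^2$, while the leader has one of order $S_{\hat b}$. The most likely such failure therefore freezes design 1 alone, with $S_{1,n}$ of order $T^{-1/2}$. By comparison, \cite{wu} freezes $K-1$ designs with standard deviations of order $T^{-1}$.
\item Design $i$ produces a sample of order $T$ at about time $uT$. Its sample variance becomes very large, so it receives almost all the remaining runs and ends with about $g_i(u)T$ samples. The selection is false if these do not dilute the outlier enough.
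\end{enumerate}

The proof uses four lemmas. Let $d:=\frac14\min_{i\ne l}|\mu_i-\mu_l|$, and define
\[
Y_{i,k}:=\frac{1+|\bar X_{i,k}|}{S_{i,k}},\qquad
L_i:=\max\big(\{n\}\cup\{k\le T:|\bar X_{i,k}-\mu_i|>d\}\big).
\]

\begin{lemma}\label{lem:small}
There is $C_0\ge4$ such that the following hold for every design $i$.
\begin{enumerate}
\item[(i)] For $k\ge2$, $y\ge C_0$ and $A\ge0$,
\[
\Prob(Y_{i,k}\ge y,\ |\bar X_{i,k}|\ge A)\le (C_0/y)^{k-1}/(1+A).
\]
\item[(ii)] Let $y_0:=2C_0$ and $R_i:=\sum_{k>n}kY_{i,k}^q\one\{Y_{i,k}>y_0\}$. Then $\Prob(R_i\ge v)=o(v^{-\gamma})$ as $v\to\infty$.
\item[(iii)] The pair $(\bar X_{i,n},S_{i,n})$ has density $\omega_n(n-1)s^{n-2}\phi_i(x,s)$, where $\phi_i(\cdot,s)\to f_i^n$ in $L^1(\R)$ as $s\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mean}
Uniformly in $T$, $\Prob(L_i\ge v)\le Cv^{1-a}$ for all $v>0$. For fixed $\nu>0$ and $0<\epsilon\le d\nu/a$,
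\[
\Prob\Big(L_i\ge\nu T,\ \max_{r\le T}|\xi_{ir}|\le\epsilon T\Big)=O(T^{-a}).
\]
\end{lemma}

\begin{lemma}\label{lem:key}
Consider any counts. Let $U$ be a nonempty set of designs such that $|\bar X_i-\mu_i|\le d$ for all $i\notin U$, and let $h\notin U$ satisfy $\hat\alpha_h\ge1/K$. Then some $j\in U$ satisfies
\[
\hat\alpha_j\ge c\,\big[(1+S_h)(1\vee Y_{j,N_j})\big]^{-q},
\]
where $c>0$ depends only on $\mu_1,\ldots,\mu_K$.
\end{lemma}

\begin{lemma}\label{lem:track}
Fix Poisson paths with $\Pi_i(u)/u\to1$. For each algorithm the following hold, with $u_0$ and $C'$ independent of the sample values.
\begin{enumerate}
\item[(i)] Given $c>0$ and $k\ge1$, there is $u_0$ such that $N_i(t)>k$ whenever $\hat\alpha_i\ge c$ on an interval $[t_0,t)$ of length at least $u_0$.
\item[(ii)] Given a probability vector $p$, $\varepsilon\in(0,1)$ and $t_0\ge0$, there is $C'$ with the following property. If $\max_i|\hat\alpha_i-p_i|\le\varepsilon$ on $[t_0,t)$, then $\max_i|N_i(t)-p_it|\le K\varepsilon t+C'$.
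\end{enumerate}
\end{lemma}

Lemma \ref{lem:key} is the source of the upper bound. A near tie between two sample means can make the fraction of any third design arbitrarily small, so one cannot bound all the fractions from below. The lemma shows that at least one design in $U$ keeps a substantial fraction, however close the tie.

For $\epsilon>0$, we describe the two scenarios by the events
\[
\mathcal F_j:=\{Y_{j,n}^q\ge\epsilon T\},\qquad
\mathcal O_{ir}:=\{|\xi_{ir}|>\epsilon T\},\qquad
\mathcal U:=\bigcup_j\mathcal F_j\cup\bigcup_i\bigcup_{r\le T}\mathcal O_{ir}.
\]
The next three propositions are proved in Sections \ref{sec:rest}--\ref{sec:out}.

\begin{proposition}\label{prop:rest}
$\displaystyle\lim_{\epsilon\downarrow0}\limsup_{T\to\infty}T^\theta\,\Prob(\FS\setminus\mathcal U)=0$.
\end{proposition}

\begin{proposition}\label{prop:freeze}
$\displaystyle\lim_{\epsilon\downarrow0}\lim_{T\to\infty}T^\gamma\sum_j\Prob(\FS\cap\mathcal F_j)=\kappa\Lambda$.
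\end{proposition}

\begin{proposition}\label{prop:out}
If $\epsilon<\min_i\alpha_i\delta_i$, then $\sum_i\sum_{r\le T}\Prob(\FS\cap\mathcal O_{ir})=J(T)+o(T^{1-a})$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $g_i\ge\alpha_i>0$, we have $J(T)=O(T^{1-a})$. Fix a small $\epsilon$. By Lemma \ref{lem:small}(i), $\Prob(\mathcal F_j)=O(T^{-\gamma})$, and by Assumption \ref{ass}, $\Prob(\mathcal O_{ir})=O(T^{-a})$. Any two of the events that form $\mathcal U$ are independent, except for the $Kn$ pairs $(\mathcal F_j,\mathcal O_{jr})$ with $r\le n$. The probabilities of all pairwise intersections thus sum to $O(T^{-2\theta}+T^{-a})=o(T^{-\theta})$. Bonferroni's inequalities give
\[
\PFS(T)=\sum_j\Prob(\FS\cap\mathcal F_j)+\sum_i\sum_{r\le T}\Prob(\FS\cap\mathcal O_{ir})+\Prob(\FS\setminus\mathcal U)+o(T^{-\theta}).
\]
By the three propositions, $\limsup_T T^\theta|\PFS(T)-\kappa\Lambda T^{-\gamma}-J(T)|$ is at most a quantity that vanishes as $\epsilon\downarrow0$. This upper limit does not depend on $\epsilon$, so it is zero.
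\end{proof}

\subsection{Ruling Out Other Causes of False Selection}\label{sec:rest}

\begin{proof}[Proof of Proposition \ref{prop:rest}]
Let $\eta:=1/(8K^2\Delta)$, with $\Delta:=1$ for OCBA-D and OCBA-R, and let $T$ be large. For all three algorithms, define
\[
\Sigma_h:=1+\max_{\eta T\le k\le T}S_{h,k},\qquad
G_j:=1+\sup_{l\ge n}\frac1l\sum_{k=n}^lE_{j,k},\qquad
V_j:=L_j+nY_{j,n}^q+R_j.
\]
Separate the cases $Y_{j,k}\le y_0$ and $Y_{j,k}>y_0$, and use $E_{j,k}\le kG_j$ in the second. This gives
\begin{equation}\label{eq:V}
\max_{n\le k\le L_j}k(1\vee Y_{j,k})^q\le y_0^qV_j,\qquad
\sum_{k=n}^{L_j}E_{j,k}(1\vee Y_{j,k})^q\le y_0^qG_jV_j.
\end{equation}

\emph{Step 1: a necessary condition for false selection.} We show that, outside an event of exponentially small probability, $\FS$ implies
\begin{equation}\label{eq:nec}
G_j\Sigma_h^qV_j\ge cT\quad\text{for some }j\ne h.
\end{equation}
This is immediate if some $L_j\ge\eta T$, so assume that all $L_j<\eta T$. Let $U(t):=\{j:N_j(t)\le L_j\}$. By (F1), for $t\le\tau_T$ every design outside $U(t)$ has a sample mean within $d$ of its true mean. On $\FS$ the set $U(\tau_T)$ is therefore nonempty, and so is $U(t)$ for every earlier $t$. Consider a time $t\le\tau_T$ at which a design $h$ with the largest fraction has $N_h\ge\eta T$. Then $h\notin U(t)$, and Lemma \ref{lem:key} gives a design $j\ne h$ with
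\begin{equation}\label{eq:rate}
N_j\le L_j\quad\text{and}\quad \hat\alpha_j\,\Sigma_h^q\,(1\vee Y_{j,N_j})^q\ge c.
\end{equation}

For OCBA and OCBA-D, there is a time before $\tau_T$ at which
\begin{equation}\label{eq:quiet}
\hat\alpha_i\le4KN_i/T\quad\text{for every $i$ with }N_i<\eta T.
\end{equation}
Indeed, OCBA makes at least $T/(2K\Delta)-1$ updates during $[T/(2K),T/K)$, all of them before $\tau_T$. At most $K\eta T=T/(8K\Delta)$ updates increase a count that is below $\eta T$. Just before any of the other updates, $t\hat\alpha_i<N_i+1\le2N_i$ whenever $N_i<\eta T$, which gives \eqref{eq:quiet}. Under OCBA-D, some design ends with at least $T/K$ samples. Just before its last sample it has the largest ratio $\hat\alpha_i/N_i$, and this ratio is at most $1/(T/K-1)\le4K/T$. Again \eqref{eq:quiet} holds.

Since $4K\eta<1/K$, at such a time a design with the largest fraction has at least $\eta T$ samples. Now \eqref{eq:rate}, \eqref{eq:quiet} and the first bound in \eqref{eq:V} give \eqref{eq:nec}.

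For OCBA-R, we have $\int_0^\infty\hat\alpha_i\one\{N_i=k\}\,dt\le E_{i,k}$. The total time during which a design with fewer than $\eta T$ samples has the largest fraction is thus at most $K\sum_i\sum_{n\le k<\eta T}E_{i,k}$, a variable with mean at most $T/8$. By Chernoff's bound and (F3), outside an event of exponentially small probability this variable is at most $T/4$ and $\tau_T\ge T/2$. Then \eqref{eq:rate} holds, for some pair $j\ne h$, on a set of times of measure at least $T/4$. Integration gives
\[
\frac{cT}4\le\sum_{j\ne h}\Sigma_h^q\sum_{k=n}^{L_j}E_{j,k}(1\vee Y_{j,k})^q,
\]
where the outer sum is over pairs. The second bound in \eqref{eq:V} now gives \eqref{eq:nec}.

\emph{Step 2: the probability of \eqref{eq:nec}.} Fix $j\ne h$ and $A\ge1$. The constants $c,C$ in this step do not depend on $A$ or $\epsilon$. Put
\[
Z:=\frac1T\sum_{r\le T}\xi_{hr}^2\one\{A<|\xi_{hr}|\le\epsilon T\},\qquad
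H:=A^2G_j\one\{G_j>A\}+G_jZ.
\]
We have $(k-1)S_{h,k}^2\le\sum_{r\le T}\xi_{hr}^2$ for $k\le T$. Off $\mathcal U$, it follows that $\Sigma_h^q\le\Sigma_h^2\le C(A^2+Z)$, and so $G_j\Sigma_h^q\le C(A^3+H)$. Hence, off $\mathcal U$, the inequality in \eqref{eq:nec} implies
\begin{equation}\label{eq:split}
V_j\ge cT/A^3\qquad\text{or}\qquad HV_j\ge cT.
\end{equation}

In the first case, one of $L_j$, $nY_{j,n}^q$ and $R_j$ is at least $\nu T$, where $\nu:=c/(3A^3)$. Let $\epsilon\le\min\{\nu/n,d\nu/a\}$. Then $nY_{j,n}^q\ge\nu T$ is impossible off $\mathcal U$. By Lemmas \ref{lem:mean} and \ref{lem:small}(ii), the other two possibilities have probability $o(T^{-\theta})$ off $\mathcal U$.

For the second case, Lemmas \ref{lem:small} and \ref{lem:mean} give $\Prob(V_j\ge v)\le Cv^{-\theta}$ for all $v>0$. As $j\ne h$, the variables $G_j$, $Z$ and $V_j$ are independent. Therefore
\[
\Prob(HV_j\ge cT)\le CT^{-\theta}\,\E H^\theta\le CT^{-\theta}\|H\|_{a-1}^\theta.
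\]
Rosenthal's inequality \cite{rosenthal} states that $\E(\sum_rW_r)^p\le C_p[(\sum_r\E W_r)^p+\sum_r\E W_r^p]$ for independent $W_r\ge0$ and $p\ge1$. Apply it with $p=a-1$. Since $\E[|\xi_{h1}|^{2a-2};|\xi_{h1}|\le\epsilon T]\le C(\epsilon T)^{a-2}$, we obtain
\[
\|Z\|_{a-1}\le C\big(\E[\xi_{h1}^2;|\xi_{h1}|>A]+\epsilon^{(a-2)/(a-1)}\big).
\]
Also $\Prob(G_j>1+u)\le\sum_{l\ge1}(2e^{-u/2})^l$ by Chernoff's bound, so $G_j$ has moments of all orders. Combining the two cases in \eqref{eq:split},
\[
\limsup_{\epsilon\downarrow0}\limsup_{T\to\infty}T^\theta\,\Prob(\FS\setminus\mathcal U)
\le C\sum_{j\ne h}\Big(A^2\|G_j\one\{G_j>A\}\|_{a-1}+\E[\xi_{h1}^2;|\xi_{h1}|>A]\Big)^\theta.
\]
The right-hand side tends to zero as $A\to\infty$.
\end{proof}

\subsection{The Contribution of a Frozen Design}
The remaining two proofs follow individual sample paths, and both use the following observation. Almost surely, $\Pi_i(u)/u\to1$, $\bar X_{i,k}\to\mu_i$ and $S_{i,k}\to\sigma_i$ for every $i$. The sets $\{\bar X_{i,k}:k\ge n\}\cup\{\mu_i\}$ are then compact. They are almost surely disjoint, because the distributions are continuous and the means are distinct. Thus, with constants that depend on the path,
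\begin{equation}\label{eq:reg}
c\le|\bar X_{i,k}-\bar X_{l,k'}|\le C,\qquad c\le S_{i,k}\le C\qquad(i\ne l;\ k,k'\ge n).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:freeze}]
Fix $j$, and let $j'$ be the best design other than $j$. Fix $z>0$ and $x\notin\{\mu_1,\ldots,\mu_K\}$. Let $\psi_T(x,z)$ be the PFS when the first $n$ samples of design $j$ are replaced by numbers with mean $x$ and standard deviation $s:=zT^{-1/q}$. The algorithms depend on these numbers only through $x$ and $s$. Define
\[
\lambda(x,z):=\begin{cases}
z/\sigma_{j'},&K=2,\\
z^2/[B_j(\mu_{j'}-x)^2],&K\ge3,\ x<\mu_{j'},\\
\infty,&K\ge3,\ x>\mu_{j'}.
\end{cases}
\]
Let $I_1:=(-\infty,\mu_2)$, and let $I_j:=(\mu_1,\infty)$ for $j\ge2$. In Steps 1--3 we prove that
\begin{equation}\label{eq:cond}
\psi_T(x,z)\to\one\{x\in I_j\}\,\Prob(\lambda(x,z)<\zeta)\quad\text{for almost every }(x,z).
\end{equation}
For OCBA-R we take $\zeta=E_{j,n}$. By bounded convergence it suffices to fix a typical realization of the other samples and of the Poisson processes, and we may assume that $\lambda\ne\zeta$.

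For $k>n$, the mean $\bar X_{j,k}$ does not depend on $T$, and $(k-1)S_{j,k}^2=(n-1)s^2+Q_k$. Here $Q_k>0$ is the centered sum of squares of $(x,\ldots,x,X_{j,n+1},\ldots,X_{jk})$, and $Q_k/(k-1)\to\sigma_j^2$. Hence \eqref{eq:reg} continues to hold, uniformly in $T$, except for the lower bound on $S_{j,n}$.

\emph{Step 1: the run before design $j$ is sampled again.} Let $\rho$ be the first time at which $N_j>n$, in the process that is never stopped. On $[0,\rho)$,
\[
\hat\alpha_j\le Cs,\qquad\hat\alpha_i\ge c\quad(i\ne j).
\]
For $K=2$, this follows from $\hat\alpha_i=S_i/(S_1+S_2)$. For $K\ge3$, \eqref{eq:frac} and \eqref{eq:reg} give $\hat\beta_j\le Cs$ and $c\le\hat\beta_i\le C$ for $i\ne j$. The lower bound also holds when $i$ is the leader, since there is a design other than $i$ and $j$.

It follows that $Cs\rho\ge n$ by (F2), or $Cs\rho\ge E_{j,n}$ for OCBA-R. So $\rho\to\infty$ as $T\to\infty$. By Lemma \ref{lem:track}(i), the counts of all $i\ne j$ tend to infinity as $t,T\to\infty$ with $t<\rho$, and their estimates converge to the true values. In this joint limit, \eqref{eq:frac} gives
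\begin{equation}\label{eq:lim}
T\hat\alpha_j(t)\to\lambda,\qquad\hat\alpha_i(t)\to p_i>0\quad(i\ne j),
\end{equation}
for a probability vector $p$ with $p_j=0$. To check the first limit, note that $\hat\alpha_j=s/(s+S_{j'})$ if $K=2$. If $K\ge3$ and $x<\mu_{j'}$, the leader is eventually $j'$, and we have $T\hat\beta_j\to z^2/(\mu_{j'}-x)^2$ and $\sum_i\hat\beta_i\to B_j$. If $K\ge3$ and $x>\mu_{j'}$, the leader is eventually $j$, and $T\hat\alpha_j\ge cTs\to\infty$. By Lemma \ref{lem:track}(ii),
\begin{equation}\label{eq:counts}
N_i(t)/t\to p_i\quad\text{for all $i$, as $t,T\to\infty$ with $t\le\rho$}.
\end{equation}

\emph{Step 2: the time $\rho$.} Under OCBA, $\rho$ is the first update time with $t\hat\alpha_j(t-)\ge n+1$. Under OCBA-D, \eqref{eq:lim} and \eqref{eq:counts} give $t\max_{i\ne j}\hat\alpha_i(t-)/N_i(t-)\to1$. So for any $\varepsilon>0$, large $T$ and large $t\le\rho$, design $j$ is chosen if $t\hat\alpha_j(t-)>n+\varepsilon$ and is not chosen if $t\hat\alpha_j(t-)<n-\varepsilon$. Under OCBA-R, $\rho$ is the time at which $\int_0^t\hat\alpha_j$ reaches $E_{j,n}$, and any fixed initial interval contributes only $O(s)$ to this integral. In all three cases, \eqref{eq:lim} and $\rho\to\infty$ yield
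\[
\rho/T\to\zeta/\lambda,\qquad\text{where }\zeta/\infty:=0.
\]

\emph{Step 3: the output.} If $\lambda<\zeta$, then (F3) gives $\tau_T\to\infty$ and $\tau_T<\rho$ for large $T$. Design $j$ ends with sample mean $x$, and the other final sample means converge to their true values. For large $T$ the selection is thus false exactly when $x\in I_j$.

If $\lambda>\zeta$, then $\lim\rho/T<1$. From time $\rho$ on, \eqref{eq:reg} applies to all current estimates, so all fractions are at least some $c>0$. Under OCBA-D and OCBA-R we have $\tau_T-\rho\to\infty$, and all final counts tend to infinity by Lemma \ref{lem:track}(i). Under OCBA, \eqref{eq:counts} gives $\sum_iN_i(\rho)=(1+o(1))\rho<T$. The update at time $\rho+\Delta$ is therefore carried out, and it raises every count to at least $c\rho-1\to\infty$. In each case the selection is correct for large $T$. This proves \eqref{eq:cond}.

\emph{Step 4: integration.} In the variables $(x,z)$, the event $\mathcal F_j$ is $\{z\le\epsilon^{-1/q}(1+|x|)\}$. By Lemma \ref{lem:small}(iii),
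\[
T^\gamma\Prob(\FS\cap\mathcal F_j)=\omega_n\int_\R\int_0^{\epsilon^{-1/q}(1+|x|)}(n-1)z^{n-2}\phi_j(x,zT^{-1/q})\,\psi_T(x,z)\,dz\,dx.
\]
By Lemma \ref{lem:small}(i), the part with $|x|\ge A$ is at most $C\epsilon^{-\gamma}/(1+A)$ for large $T$. On the remaining bounded region, Lemma \ref{lem:small}(iii) lets us replace $\phi_j$ by $f_j^n$, and then dominated convergence applies to \eqref{eq:cond}. Let $T\to\infty$, then $A\to\infty$, and finally $\epsilon\downarrow0$. The limit is
\[
\omega_n\int_{I_j}f_j(x)^n\int_0^\infty(n-1)z^{n-2}\,\Prob(\lambda(x,z)<\zeta)\,dz\,dx.
\]
If $\lambda=(z/w)^q$, the inner integral equals $w^{n-1}\E\zeta^\gamma=\kappa w^{n-1}$. For $K=2$ we have $w=\sigma_{j'}$. For $K\ge3$ and $j=1$ we have $w=\sqrt{B_1}(\mu_2-x)$. For $K\ge3$ and $j\ge2$, $\lambda=\infty$ on $I_j$ and the inner integral vanishes. Summing over $j$ gives $\kappa\Lambda$.
\end{proof}

\subsection{The Contribution of an Outlier}\label{sec:out}

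\begin{proof}[Proof of Proposition \ref{prop:out}]
Fix $i$. For $v\in(0,1)$ and $|y|>\epsilon$, let $\chi_T(v,y)$ be the PFS when $X_{i,\lceil vT\rceil}$ is replaced by $\mu_i+yT$. Then
\begin{equation}\label{eq:outint}
\sum_{r\le T}\Prob(\FS\cap\mathcal O_{ir})=\int_0^1\int_{|y|>\epsilon}\chi_T(v,y)\,T^2f_i(\mu_i+yT)\,dy\,dv.
\end{equation}
Put $u:=v/\alpha_i$. Let $\tilde y:=-y$ if $i=1$, and $\tilde y:=y$ otherwise. We claim that
\begin{equation}\label{eq:chi}
\chi_T(v,y)\to\one\{u<1,\ \tilde y>\delta_ig_i(u)\}\quad\text{for almost every }(v,y).
\end{equation}

Fix a typical realization of the unmodified samples and the Poisson processes. In the unmodified run, \eqref{eq:reg} bounds all fractions from below. Lemma \ref{lem:track}(i) gives $\hat\alpha_l(t)\to\alpha_l$, and Lemma \ref{lem:track}(ii) then gives $N_l(t)/t\to\alpha_l$ for all $l$. Let $\rho$ now be the first time at which $N_i\ge\lceil vT\rceil$. The modified and unmodified runs have the same counts on $[0,\rho]$. Hence
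\[
\rho/T\to u,\qquad N_l(\rho)/T\to\alpha_lu\quad\text{for all }l.
\]
If $u>1$, then for large $T$ the replaced sample is never used and the selection is correct.

Let $u<1$, so that $\rho<\tau_T$ for large $T$. In the modified run, uniformly on $[\rho,\tau_T]$, we have $\bar X_l\to\mu_l$ and $S_l\to\sigma_l$ for $l\ne i$. Also $vT\le N_i\le T$, and the discarded sample is $o(T)$ by the strong law. Consequently,
\begin{equation}\label{eq:after}
\bar X_i=\mu_i+\frac{yT}{N_i}+o(1)=O(1),\qquad S_i^2\ge\frac{(\mu_i+yT-X_{i1})^2}{2T}\to\infty.
\end{equation}
We deduce that $\hat\alpha_i\to1$ uniformly on this interval. At times when $\hat b=i$, \eqref{eq:balance} gives $\hat\alpha_l\le S_l/S_i\to0$ for all $l\ne i$. At times when $\hat b\ne i$, we have $\hat\beta_i\ge cS_i^2\to\infty$, while $\hat\beta_l=O(1)$ for $l\notin\{i,\hat b\}$. The fractions of these $l$ tend to zero, and \eqref{eq:balance} gives $\hat\alpha_{\hat b}\le S_{\hat b}\sum_{l\ne\hat b}\hat\alpha_l/S_l\to0$.

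The designs $l\ne i$ therefore receive $o(T)$ samples during $(\rho,\tau_T]$. For OCBA and OCBA-D this follows from (F2), and for OCBA-R from the strong law for $\Pi_l$. Their total count remains $(1-\alpha_i)uT+o(T)$.

OCBA-D and OCBA-R use exactly $T$ samples, so $N_i(\tau_T)/T\to1-(1-\alpha_i)u$. OCBA makes at least one update after $\rho$, and $N_i(t)=t+o(T)$ at each such update. It stops at the first of them at which the total count, which is $t+(1-\alpha_i)uT+o(T)$, reaches $T$. Thus $N_i(\tau_T)/T\to\max\{u,1-(1-\alpha_i)u\}$. This limit is below 1, so the cap $\tau_T\le T$ plays no role.

In every case the final sample mean of design $i$ tends to $\mu_i+y/g_i(u)$ by \eqref{eq:after}. The other final sample means tend to their true values, and \eqref{eq:chi} follows.

For large $T$ and all $|y|>\epsilon$, Assumption \ref{ass} gives $T^2f_i(\mu_i+yT)\le CT^{1-a}|y|^{-a-1}$. By dominated convergence, replacing $\chi_T$ by its limit changes \eqref{eq:outint} by $o(T^{1-a})$. Since $\delta_ig_i(u)\ge\delta_i\alpha_i>\epsilon$, the resulting integral is
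\[
T\int_0^{\alpha_i}\Prob\big(D_i>\delta_ig_i(v/\alpha_i)T\big)\,dv,
\]
which is the $i$th term of $J(T)$.
\end{proof}

\section{Comparing the Algorithms}\label{sec4}

\subsection{Light Tails}
If $a>\gamma+1$, then $J(T)=o(T^{-\gamma})$, and Theorem \ref{thm} reduces to the following statement.

\begin{corollary}\label{cor:light}
Let Assumption \ref{ass} hold with $a>\gamma+1$. Then $T^\gamma\PFS(T)\to\kappa\Lambda$. If also $\Lambda>0$, then
\[
\frac{\PFS_{\text{\rm OCBA}}(T)}{\PFS_{\text{\rm OCBA-D}}(T)}\to\Big(1+\frac1{N_0}\Big)^\gamma,\qquad
\frac{\PFS_{\text{\rm OCBA-R}}(T)}{\PFS_{\text{\rm OCBA-D}}(T)}\to\frac{\Gamma(1+\gamma)}{N_0^\gamma}.
\]
\end{corollary}

The second limit is below 1, because Lyapunov's inequality for a unit exponential gives $\Gamma(1+\gamma)^{1/\gamma}\le(n!)^{1/n}<n$. The reason for the advantage is that OCBA-D ignores a design until its target count exceeds the $N_0$ runs already spent on it, whereas OCBA-R does not count those runs against it.

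For normal samples, $f_i^n$ equals $n^{-1/2}(2\pi\sigma_i^2)^{-m/2}$ times the density of $\bar X_{i,n}$, where $m:=n-1$. With $\Phi$ the standard normal distribution function, \eqref{eq:Lambda} becomes
\[
\Lambda=\frac{(m/2)^{m/2}}{\Gamma(1+m/2)}\times\begin{cases}
\displaystyle\Big(\frac{\sigma_2}{\sigma_1}\Big)^m\Phi\Big(-\frac{\sqrt n\,\delta_1}{\sigma_1}\Big)+\Big(\frac{\sigma_1}{\sigma_2}\Big)^m\Phi\Big(-\frac{\sqrt n\,\delta_1}{\sigma_2}\Big),&K=2,\\[3mm]
\displaystyle(B_1/\sigma_1^2)^{m/2}\,\E\big[(\mu_2-\bar X_{1,n})_+^m\big],&K\ge3.
\end{cases}
\]
For example, take $K=10$ and $N_0=10$. The lower bound \eqref{eq:wz} has order $T^{-81}$. The true PFS has order $T^{-9/2}$, and the constants of OCBA, OCBA-D and OCBA-R are approximately in the proportion $928:604:1$.

\subsection{Heavy Tails}
Suppose now that
\begin{equation}\label{eq:pareto}
x^a\,\Prob(D_i>x)\to\ell_i\quad\text{as $x\to\infty$ for every $i$, with }\max_i\ell_i>0.
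\end{equation}
The benchmark is the static allocation $N_i=\lfloor w_iT\rfloor$ with fixed positive fractions $w_i$. Sharp estimates for such allocations are due to \cite{blanchet}. In our notation,
\begin{equation}\label{eq:static}
T^{a-1}\PFS_w(T)\to\sum_i\ell_i\delta_i^{-a}w_i^{1-a}.
\end{equation}
To verify this under our assumptions, note that by Lemma \ref{lem:mean} a false selection outside $\bigcup_{i,r}\mathcal O_{ir}$ has probability $O(T^{-a})$ for small $\epsilon$. Two outliers have probability $O(T^{2-2a})$. Finally, \eqref{eq:outint} applies with $\chi_T\to\one\{v<w_i,\ \tilde y>\delta_iw_i\}$ by the strong law.

\begin{corollary}\label{cor:heavy}
Let Assumption \ref{ass} and \eqref{eq:pareto} hold, and let
\[
\Xi:=\sum_i\ell_i\delta_i^{-a}\alpha_i\int_0^1g_i(u)^{-a}\,du.
\]
Then $\PFS(T)=\kappa\Lambda T^{-\gamma}+\Xi\,T^{1-a}+o(T^{-\theta})$. If $N_0>q(a-1)+1$, then each of the three algorithms satisfies
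\[
\lim_{T\to\infty}\frac{\PFS(T)}{\PFS_\alpha(T)}=\frac{\Xi}{\sum_i\ell_i\delta_i^{-a}\alpha_i^{1-a}}<1,
\]
where $\PFS_\alpha$ refers to the static allocation with the true OCBA fractions.
\end{corollary}

\begin{proof}
As $g_i\ge\alpha_i$, we have $T^a\Prob(D_i>\delta_ig_i(u)T)\to\ell_i(\delta_ig_i(u))^{-a}$ uniformly in $u$. So $T^{a-1}J(T)\to\Xi$, and the expansion follows from Theorem \ref{thm}. The condition on $N_0$ means that $\gamma>a-1$, so the limit follows from \eqref{eq:static}. It is below 1 because $g_i(u)>\alpha_i$ for $u<1$.
\end{proof}

The gain comes from the variance estimate, which reacts to an outlier by sending more runs to the design that produced it. This can beat even the best static fractions. Let $K=2$, and let both $\xi_{11}$ and $\xi_{21}$ have Student's distribution with $a>2$ degrees of freedom. Then $\alpha=(1/2,1/2)$, which also minimizes the limit in \eqref{eq:static} by symmetry and convexity. For any constant $N_0>a$, OCBA-D and OCBA-R satisfy
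\[
\lim_{T\to\infty}\frac{\PFS(T)}{\PFS_{(1/2,1/2)}(T)}=2^{-a}\int_0^1(1-u/2)^{-a}\,du=\frac{1-2^{1-a}}{a-1}.
\]
With three degrees of freedom, the ratio is $3/8$.

\section{Conclusion and Future Work}\label{sec5}
We have found the leading asymptotics of the PFS for three OCBA-type algorithms with a constant initial sample size, without assuming normality. Only two events contribute: one frozen design and one outlier. The first explains and quantifies the slow convergence discovered in \cite{wu}. When the second dominates, the sequential algorithms improve on their static counterpart. We close with two questions that our theorem does not answer.
\begin{enumerate}
\item {\bf The size of the remainder.} We give no rate for the error term in \eqref{eq:main}. Events that are negligible in the limit may dominate at moderate budgets, so the ratios in Section \ref{sec4} need not be visible there. It would be useful to estimate the budget at which they emerge.
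\item {\bf Infinite variance.} For tail indices $1<a\le2$ the sample variances diverge and the fractions $\alpha_i$ are undefined. A different description of the typical run is then needed.
\end{enumerate}

\appendix
\section{Proofs of the Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We drop the index $i$. Write $(X_1,\ldots,X_k)=(x+v_1,\ldots,x+v_k)$ with $\sum_rv_r=0$. Then $\bar X_k=x$ and $(k-1)S_k^2=|v|^2$, and Lebesgue measure becomes $\sqrt k\,dx\,dv$. For fixed $x$, the set $\{S_k\le s\}$ is a $(k-1)$-dimensional ball of volume $\omega_ks^{k-1}/\sqrt k$.

(i) If $Y_k\ge y\ge4$, then $|v|^2\le k(1+|x|)^2/16$. At most $k/4$ coordinates can then have $|v_r|>(1+|x|)/2$. Each of the others satisfies $1+|x+v_r|\ge(1+|x|)/2$. Since $f(x)\le M(1+|x|)^{-3}$, we get $\prod_rf(x+v_r)\le(8M)^k(1+|x|)^{-9k/4}$. The probability in (i) is therefore at most
\[
\omega_k(8M)^ky^{1-k}\int_{|x|\ge A}(1+|x|)^{k-1-9k/4}\,dx\le\frac{2\omega_k(8M)^ky^{1-k}}{1+A}.
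\]
The bound $\Gamma(1+u)\ge(u/e)^u$ gives $\omega_k\le\sqrt k(2\pi e)^{(k-1)/2}$. So $2\omega_k(8M)^k\le C_0^{k-1}$ for all $k\ge2$ if $C_0$ is large enough.

(ii) For $k>n$ and $y\ge y_0$, part (i) gives $\Prob(Y_k\ge y)\le2^{1-k}(y_0/y)^n$. Hence $\E[Y_k^{n-1/2};Y_k>y_0]\le C2^{-k}$. Let $\gamma':=(n-1/2)/q>\gamma$. The $k$th term of $R$ has $\gamma'$th moment at most $Ck^{\gamma'}2^{-k}$. Thus $\E R^{\gamma'}<\infty$, by Minkowski's inequality if $\gamma'\ge1$ and by subadditivity otherwise. Markov's inequality gives (ii).

(iii) Polar coordinates in $v$ give the stated density with $\phi(x,s)=\E\prod_{r=1}^nf(x+s\sqrt{n-1}\,\Theta_r)$, where $\Theta$ is uniform on the unit sphere of $\{\sum_rv_r=0\}$. Since $f\le M$,
\[
\|\phi(\cdot,s)-f^n\|_{L^1}\le nM^{n-1}\sup_{|w|\le s\sqrt n}\|f(\cdot+w)-f\|_{L^1}.
\]
This tends to zero because translation is continuous in $L^1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
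We drop the index $i$ and use the following maximal form of the Fuk--Nagaev inequality \cite{fuk}: for $x,y>0$ and $N\ge1$,
\begin{equation}\label{eq:FN}
\Prob\Big(\max_{k\le N}\Big|\sum_{r\le k}\xi_r\Big|\ge x,\ \max_{r\le N}|\xi_r|\le y\Big)\le2\Big(\frac{eN\sigma^2}{xy}\Big)^{x/y}.
\end{equation}
We recall the argument. The function $(e^z-1-z)/z^2$ is increasing and $\E(\xi_r\wedge y)\le0$. Hence $\E e^{w(\xi_r\wedge y)}\le e^{\varphi}$ for $w>0$, where $\varphi:=\sigma^2(e^{wy}-1)/y^2$. The process $\exp(w\sum_{r\le k}(\xi_r\wedge y)-k\varphi)$ is thus a nonnegative supermartingale. By its maximal inequality, the truncated sums reach $x$ by step $N$ with probability at most $e^{-wx+N\varphi}$. Choosing $e^{wy}=1+xy/(N\sigma^2)$, and repeating the argument for $-\xi_r$, gives \eqref{eq:FN}.

Take $x=dN/2$ and $y=x/a$. The probability that $|\bar X_k-\mu|>d$ for some $k\in[N/2,N]$ is then at most $N\Prob(|\xi_1|>y)+CN^{-a}\le CN^{1-a}$. Summing over the powers of two with $N\ge v$ proves the first claim for $v>n$. For $v\le n$ it holds after enlarging $C$. For the second claim, apply \eqref{eq:FN} with $N=T$, $x=d\nu T$ and $y=\epsilon T$. Once $\nu T>n$, this gives the bound $O(T^{-d\nu/\epsilon})=O(T^{-a})$.
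\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $l$ maximize $\hat\alpha_i/S_i$ over $i\ne\hat b$. By \eqref{eq:balance},
\[
\sqrt K\,\frac{\hat\alpha_l}{S_l}\ge\frac{\hat\alpha_{\hat b}}{S_{\hat b}}\ge\frac{\hat\alpha_h}{S_h}\ge\frac1{KS_h}.
\]
So both $j=l$ and $j=\hat b$ satisfy
\begin{equation}\label{eq:two}
\hat\alpha_j\ge K^{-3/2}S_j/S_h.
\end{equation}
If one of them is in $U$, the claim follows from $S_j\ge1/Y_{j,N_j}$ and $q\ge1$. This always happens when $K=2$.

Otherwise $q=2$ and $l,\hat b\notin U$, so that $\bar X_{\hat b}-\bar X_l\ge2d$. Using \eqref{eq:two} for $l$,
\[
\sum_i\hat\beta_i=\frac{\hat\beta_l}{\hat\alpha_l}\le\frac{S_l^2}{4d^2\hat\alpha_l}\le\frac{K^3S_h^2\hat\alpha_l}{4d^2}\le\frac{K^3S_h^2}{4d^2}.
\]
Take any $j\in U$. Since $|\bar X_{\hat b}|\le\max_i|\mu_i|+d$, we have $\bar X_{\hat b}-\bar X_j\le C(1+|\bar X_j|)$ and hence $\hat\beta_j\ge cY_{j,N_j}^{-2}$. Therefore $\hat\alpha_j\ge c(S_hY_{j,N_j})^{-2}$.
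\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
(i) Under OCBA, if $t-t_0>Kn+\Delta$, the last update in $(t_0,t]$ gives $N_i(t)\ge c(t-\Delta)-1$. Under OCBA-R, $N_i(t)\ge\Pi_i(c(t-t_0))$. Under OCBA-D, suppose that $N_i(t)\le k$. Any design $l$ chosen during $(t_0,t]$ has $1/N_l\ge\hat\alpha_l/N_l\ge c/k$ just before it is chosen. The interval thus contains at most $Kk/c$ steps, so $t-t_0\le Kk/c+Kn+1$.

(ii) Below, $C'$ depends only on $t_0$, $\varepsilon$, the algorithm parameters and the Poisson paths. Under OCBA, the update rule gives
\[
(p_i-\varepsilon)t-C'\le N_i(t)\le\max\{n,t_0,(p_i+\varepsilon)t\}.
\]
Under OCBA-D, (F2) gives $N_i(t)\le\max\{n,t_0+1,(p_i+\varepsilon)t+1\}$ for every $i$. The lower bound then follows from $\sum_iN_i(t)\ge t$. Under OCBA-R, we have $|\int_0^t\hat\alpha_i-p_it|\le\varepsilon t+t_0$, and $|\Pi_i(u)-u|\le\varepsilon u+C'$ for all $u\ge0$. Hence $|N_i(t)-p_it|\le2\varepsilon t+C'$ after enlarging $C'$.
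\end{proof}

\end{document}
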